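\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Pt}{P^{\mathrm{test}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
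\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that a One-Layer Transformer Learns\\
Multiclass One-Nearest Neighbor in Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Athreya and
Wang: gradient descent trains a one-layer transformer to imitate the multiclass
one-nearest-neighbor rule, with loss at most $\poly(N,d)/\log t$ after $t$ steps
on prompts of $N$ points in dimension $d$. The proof rests on one invariant
region for the two trained parameters and one variance inequality on the sphere.
It yields the stronger bound $\poly(N,d)\,t^{-1/(2d+4)}$.
\end{abstract}

\section{Introduction}

A softmax attention layer can express the one-nearest-neighbor (1-NN) rule, by
putting nearly all of its weight on the example closest to the query. It is less
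clear that training finds this solution. The loss is nonconvex, and sharper
attention also draws the query toward its own token, which has no label.

\citet{li2024} studied this question for binary labels, and
\citet[Theorem~1]{athreya2026} extended their convergence theorem to $K$ classes.
Both papers reduce training to two scalars, an inverse temperature $a$ and a mask
$b$. They then bound each increment from above and below, with the aim of keeping
$a\le\frac7{15}b$, so that self-attention is negligible on every prompt. In the
multiclass paper this takes eight lemmas on the dynamics and five on the sphere,
whose estimates are imported from the binary paper.

In this work, we control self-attention only on average, and two lemmas on the
dynamics suffice. The first says that $a$ grows. The second says that
self-attention is small once $a$ is large, for the following reason. A step in
which $b$ gains much more than $a$ lowers self-attention on every prompt. At any
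other step the gradient in $b$ is small, and a variance inequality shows that
average self-attention is small already. The argument needs no ratio bound,
division into phases, order-statistic estimate, or descent lemma, and it imports
no result from either paper.

\section{Related works}

\subsection{Learning nearest neighbors in context}
The reduction to two scalars is due to \citet{li2024}. We also borrow two of
their observations: the combination $da+2b$ increases during training, and the
increment of $b$ obeys the lower bound in \eqref{eq:basic} below.
\citet{athreya2026} brought in the simplex encoding of \citet{mroueh2012} and
showed that it multiplies the binary loss by $(K-1)/K$. We reprove these facts.

\citet{wu2026} treat a related model, with stochastic positional encodings and a
different target. For step size $O(N^{-2})$, their Theorem on training convergence
states that the loss tends to zero, without a rate, and that the ratio of mask to
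inverse temperature tends to $2$. They use compactness, drift and crossing
arguments. Our proof of Lemma~\ref{lem:self} also ends with a crossing argument.

\subsection{Variance inequalities and power laws}
We prove our variance inequality by rotating a sample into an independent copy of
itself. This is the Maurey--Pisier method for Gaussian measures
\citep{pisier1986}, adapted to spheres; see \citet{bobkov2024} for other
rotation-invariant laws. Power-law decay of the loss, with exponent $1/3$, has
been derived for other softmax models that learn peaked targets
\citep{liu2026,kuhn2026}.

\section{Setup and assumptions}
The setting is that of \citet{athreya2026}. The context length $N$, the dimension
$d$ and the number of classes $K$ are all at least $2$. Sums over $i$ and $j$ run
over $[N]=\{1,\dots,N\}$.

\subsection{Problem Setup}
An instance has labeled examples $(\bx_j,c_j)\in\mathcal S^{d-1}\times[K]$ for
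$j\in[N]$, and a query $\bx_{N+1}\in\mathcal S^{d-1}$. Put
\[
\rho_j\coloneqq 1-\langle\bx_j,\bx_{N+1}\rangle
=\tfrac12\norm{\bx_j-\bx_{N+1}}_2^2\in[0,2],
\]
and let $i^*$ minimize $\rho_j$. The 1-NN rule predicts $c_{i^*}$. We write
$\rho_*\coloneqq\rho_{i^*}$ and $g_j\coloneqq\rho_j-\rho_*\in[0,2]$.

\paragraph{Simplex encoding.}
Class $c$ has the code $\bu_c\coloneqq\mathbf e_c-\frac1K\one_K$. The codes sum to
zero, are orthogonal to $\one_K$, lie at distance $\sqrt2$ from one another, and
have squared norm $\kappa\coloneqq\frac{K-1}{K}\in[\frac12,1)$.

\paragraph{Prompt embedding.}
The tokens are $\bh_j=[\bx_j;\bu_{c_j};0]$ for $j\in[N]$, and
$\bh_{N+1}=[\bx_{N+1};\zero_K;1]$.

\paragraph{Model.}
Given $\bW\in\bbR^{(d+K+1)\times(d+K+1)}$, let $(q_1,\dots,q_{N+1})$ be the softmax
of the $N+1$ scores $\bh_j^\top\bW\bh_{N+1}$. The output is
$\bell_{\bW}\coloneqq\sum_jq_j\bu_{c_j}$, and the predicted class $\hat c_{\bW}$
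indexes its largest coordinate. We abbreviate $q_*\coloneqq q_{i^*}$, and write
$q_0\coloneqq q_{N+1}$ for the \emph{self-attention} weight.

\subsection{Assumptions on training distribution}

\begin{assumption}[Training distribution]\label{ass:train}
All inputs and labels are mutually independent. Each input is uniform on
$\mathcal S^{d-1}$ and each label is uniform on $[K]$.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
Training starts from $\bW^0=\diag\{\zero_{d\times d},\zero_{K\times K},-\sigma\}$.
\end{assumption}

Both assumptions are in force throughout, and $\E$ and $\bbP$ refer to the
training distribution.

\paragraph{Training.}
The step size is an arbitrary constant $\eta>0$, and
\[
\bW^{t+1}=\bW^t-\eta\nabla L(\bW^t),\qquad
L(\bW)\coloneqq\tfrac12\,\E\norm{\bell_{\bW}-\bu_{c_{i^*}}}_2^2 .
\]
We write $X\lesssim Y$ for $X\le C_\eta(Nd)^{C}\,Y$, where $C$ is absolute and
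$C_\eta$ depends only on $\eta$. In particular, hidden factors never depend on
$K$, $\sigma$ or $t$.

\section{Main results}
We state three lemmas and the theorem that they imply. The proofs are in
Appendix~\ref{app:conv}.

\begin{lemma}[Two-parameter reduction]\label{lem:reduction}
Every iterate has the form $\bW^t=\diag\{a_t\bI_d,\zero_{K\times K},-b_t\}$. At a
matrix of this form with parameters $(a,b)$,
\begin{gather}
q_j=\frac{e^{-a\rho_j}}{Z}\quad(j\in[N]),\qquad q_0=\frac{e^{-b}}{Z},\qquad
Z=e^{-b}+\sum_je^{-a\rho_j},\label{eq:weights}\\
L=\frac\kappa2\,\E\Big[(1-q_*)^2+\sum_{j\ne i^*}q_j^2\Big].\label{eq:loss}
\end{gather}
\end{lemma}

The earlier papers denote $(a,b)$ by $(\xi_1,\xi_2)$. The only condition we place
on the initial mask is
\begin{equation}\label{eq:sigma}
\sigma\ge3\log(8d)+3\eta .
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
Under \eqref{eq:sigma}, for all $t\ge0$,
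\[
\sigma\le b_t\le\sigma+(d+5)a_t
\qquad\text{and}\qquad
1+a_t\ge\frac18\Big(\frac{\eta t}{250N^2d^3}\Big)^{1/(d+2)}.
\]
\end{lemma}

\begin{lemma}[Self-attention]\label{lem:self}
Let $S_t$ be the value of $S\coloneqq\E[q_0^2]$ at $\bW^t$. Under
\eqref{eq:sigma}, $S_t\lesssim(1+a_t)^{-1/2}$ for all $t\ge0$.
\end{lemma}

\begin{theorem}[Convergence]\label{thm:conv}
Under \eqref{eq:sigma}, for all $t\ge2$,
\[
L(\bW^t)\;\lesssim\;\frac{K-1}{K}\;t^{-1/(2d+4)}
\;\le\;\frac{K-1}{K}\cdot\frac{2d+4}{\log t}.
\]
\end{theorem}

\begin{remark}[The original statement]
\citet[Theorem~1]{athreya2026} assert the bound
$O(\kappa\poly(N,d)/\log t)$ when $N\ge C\sqrt d\log d$ and
\[
\sigma>2\max\Big\{\log(Nd),\ -\log\big(1-(N\sqrt d)^{-1/d}\big),\
C_d\big(1-\tfrac1{2N}\big)\Big\}.
\]
There $C$ and $C_d=\poly(d)$ are unspecified, and the step size is absorbed into
constants. These hypotheses imply \eqref{eq:sigma} in either of two ways. The
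first term of the maximum suffices once $N\ge23e^{3\eta/2}\sqrt d$. The third
suffices for every $N\ge2$ once $C_d\ge2\log(8d)+2\eta$; for example, $C_d=4d$
covers all $\eta\le1$. So Theorem~\ref{thm:conv} contains their theorem.
\end{remark}

\subsection{Consequences for Distribution Shift and the Argmax Head}
The same lemmas give test-time guarantees, proved in Appendix~\ref{app:shift}.
Let $\Pt$ be any law on instances, with ties for $i^*$ broken arbitrarily. For
$\delta>0$ define
\[
A_\delta\coloneqq\{g_j\ge\delta/2\text{ whenever }c_j\ne c_{i^*}\},\qquad
B_\delta\coloneqq A_\delta\cap\{\rho_*\le2-\delta/2\}.
\]
Here $A_\delta$ is the margin event of \citet{athreya2026}. Since $\rho_j\le2$,
the two events agree on every prompt that contains two different labels.

\begin{theorem}[Distribution shift]\label{thm:shift}
Under \eqref{eq:sigma}, there are numbers $\mu_T\gtrsim T^{1/(Nd(d+2))}$ such that,
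for all $T\ge2$ and all $\Pt$,
\[
\E_{\Pt}\norm{\bell_{\bW^T}-\bu_{c_{i^*}}}_2^2
\le30\,\kappa\inf_{\delta>0}\big\{N^2e^{-\mu_T\delta}+\Pt(B_\delta^c)\big\}.
\]
\end{theorem}

\begin{corollary}[Argmax classification]\label{cor:argmax}
In the same setting,
\[
\Pt(\hat c_{\bW^T}\ne c_{i^*})
\le\inf_{\delta>0}\big\{8N^2e^{-\mu_T\delta}+\Pt(A_\delta^c)\big\}.
\]
Every instance in $A_\delta$ receives its 1-NN label once
$T\ge250\,\eta^{-1}N^2d^3\,(8+16\,\delta^{-1}\log N)^{d+2}$.
\end{corollary}

\begin{remark}
To compare with \citet[Theorem~2 and Corollary~1]{athreya2026}, write
$e^{-\mu_T\delta}=T^{-p_T\delta}$. Then $p_T\gtrsim1$ for all $T\ge2$, and
$p_T\to\infty$. Their Theorem~2 has $A_\delta$ where ours has $B_\delta$, and some
such change is necessary. A prompt with a single label lies in every $A_\delta$,
which makes their infimum zero, whereas its squared error is $\kappa q_0^2>0$.
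\end{remark}

\section{Discussion, Limitations, and Future Work}
The ratio bound that we avoided \citep[Lemma~12]{athreya2026} cannot in fact hold
for all time under \eqref{eq:sigma}. If $a_t\le\frac7{15}b_t$ for all $t$, then
$q_0\le e^{2a_t-b_t}\le e^{-b_t/15}$, so $b_{t+1}-b_t\le\eta e^{-b_t/15}$ by
\eqref{eq:update} and \eqref{eq:basic}. Both parameters would then be $O(\log t)$,
contrary to Lemma~\ref{lem:growth}. The discrepancy enters with their Lemma~9,
which bounds the increment of $a$ by a quantity exponentially small in $a$. For
large $b$, \eqref{eq:GR} shows that this increment is only polynomially small.

We have not optimized the exponent $1/(2d+4)$, and the work of \citet{liu2026}
suggests $1/3$ as a target. Our analysis uses the population gradient, the square
loss and the diagonal initialization. It does not cover minibatches or a random
start, both of which break the symmetry behind Lemma~\ref{lem:reduction}.

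\appendix

\section{Proof of the Convergence Theorem}\label{app:conv}
The facts we need about the sphere are stated and proved in
Lemma~\ref{lem:sphere} (Appendix~\ref{app:sphere}).

\subsection{Two-Dimensional Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\bV=\diag\{\bU,\Pi,1\}$, with $\bU$ orthogonal and $\Pi$ a permutation matrix.
Applying $\bV$ to every token preserves $i^*$ and the training distribution, so
$L(\bV^\top\bW\bV)=L(\bW)$ for all $\bW$. This conjugation is an isometry that
fixes $\diag\{a\bI_d,\zero,-b\}$, so it fixes the gradient $\Gamma$ at that point.
Split $\Gamma$ into blocks of sizes $d,K,1$.

Taking $\bU=-\bI_d$ and $\Pi=\bI_K$ shows that
$\Gamma_{12},\Gamma_{13},\Gamma_{21},\Gamma_{31}$ vanish. Varying $\bU$ shows that
$\Gamma_{11}$ is a multiple of $\bI_d$. Varying $\Pi$ shows that $\Gamma_{23}$ is a
multiple of $\one_K$; by the chain rule it is also a combination of the codes
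$\bu_c\perp\one_K$, so it is zero. Finally, $\Gamma_{22}$ and $\Gamma_{32}$ vanish
because the label block of $\bh_{N+1}$ is zero. Gradient descent therefore stays
in the family.

On this family the examples have scores $a-a\rho_j$ and the query has score
$a-b$, which gives \eqref{eq:weights}. The residual is
$\sum_j(q_j-\one\{j=i^*\})\bu_{c_j}$. Given the inputs, its coefficients are fixed,
and the codes are independent and centered with squared norm $\kappa$. This gives
\eqref{eq:loss}.
\end{proof}

\subsection{Closed-Form Updates}
By \eqref{eq:loss}, $L=\kappa\,\E f$ with $f=\frac12-q_*+\frac12\sum_jq_j^2$.
Subtract the score of $i^*$ from all scores, so that they become $z_j=-ag_j$ and
$z_0=a\rho_*-b$. With $D\coloneqq q_*-\sum_jq_j^2$, differentiating the softmax gives
\[
\partial f/\partial z_j=q_j(q_j+D)\quad(j\in[N],\ j\ne i^*),\qquad
\partial f/\partial z_0=q_0D .
\]
Since $\Gamma_{11}=(\partial_aL/d)\,\bI_d$, one gradient step changes $(a,b)$ by
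\begin{equation}\label{eq:update}
\Delta a=\frac{\kappa\eta}{d}(G-Q),\qquad \Delta b=\kappa\eta R,
\end{equation}
where
\[
G\coloneqq\E\sum_jg_jq_j(q_j+D),\qquad
Q\coloneqq\E[\rho_*q_0D],\qquad R\coloneqq\E[q_0D].
\]
Suppose $a\ge0$. Then $q_j\le q_*$ for $j\in[N]$, so $\sum_jq_j^2\le q_*(1-q_0)$ and
$q_0q_*\le D\le q_*$. Also $q_j+q_*\le1$ for $j\ne i^*$. Therefore
\begin{equation}\label{eq:basic}
\begin{gathered}
\E[q_0^2q_*]\le R\le\E[q_0q_*]\le\tfrac14,\qquad 0\le Q\le2R,\\
\E\sum_jg_jq_j^2\le G\le\E\sum_jg_jq_j\le2 .
\end{gathered}
\end{equation}

\subsection{Growth of the Inverse Temperature}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $a,b\ge0$, so that $Ne^{-2a}\le Z\le\frac32N$. Then $q_0q_*\le e^{4a-b}/N^2$.
Also $g_2\ge(\rho_2-\rho_1)_+$, and $q_2\ge2/(3eN)$ when $\rho_2\le1/(1+a)$. By
\eqref{eq:basic}, Lemma~\ref{lem:sphere}(ii) and $27\pi^2e^2/16<125$,
\begin{equation}\label{eq:GR}
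R\le\frac{e^{4a-b}}{N^2},\qquad G\ge\frac{(1+a)^{-(d+1)}}{125N^2d^3}.
\end{equation}
Put $y\coloneqq b-(d+5)a$. As $1+a\le e^a$, we get $R/G\le125d^3e^{-y}$, so by
\eqref{eq:sigma},
\begin{equation}\label{eq:barrier}
y\ge\sigma-3\eta\quad\Longrightarrow\quad3R\le G .
\end{equation}

The first claim says that $b_t\ge\sigma\ge y_t$. This holds at $t=0$. If it holds
at time $t$, then $a_t\ge0$, so \eqref{eq:update} and \eqref{eq:basic} give
$\Delta b\ge0$ and
\[
\Delta y\le\kappa\eta\,\frac{d+5}{d}\,(3R-G)\le3\eta .
\]
Thus $y$ cannot pass $\sigma$ from below $\sigma-3\eta$, and by
\eqref{eq:barrier} it does not increase otherwise. The first claim follows by
induction. In particular, $a_t\ge0$ for all $t$ and $b_t$ is nondecreasing.

Now let $v\coloneqq1+a+2(b-\sigma)/d$. The first claim gives $1+a\le v\le8(1+a)$
along the trajectory. Since $Q\le2R$,
\[
\Delta v=\frac{\kappa\eta}{d}(G-Q+2R)\ge\frac{\eta G}{2d}
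\ge\frac{\eta\,v^{-(d+1)}}{250N^2d^4}.
\]
By convexity, each step raises $v^{d+2}$ by at least
$(d+2)v^{d+1}\Delta v\ge\eta/(250N^2d^3)$. Summing over the steps proves the second
claim.
\end{proof}

\subsection{Decay of Self-Attention}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
We first show that, at any point with $a\ge0$,
\begin{equation}\label{eq:key}
R\le2G\quad\Longrightarrow\quad S\lesssim(1+a)^{-1/2}.
\end{equation}
Since $S<1$, we may assume $a\ge1$. Regard $F=q_0^2$ as a function of
$\rho_1,\dots,\rho_N$. It satisfies $\sum_j|\partial_jF|=2aq_0^2(1-q_0)$ and
$F(1-F)\le2q_0^2(1-q_0)$. By Lemma~\ref{lem:sphere}(iii), the bound $1-q_0\le Nq_*$,
and \eqref{eq:basic},
\begin{equation}\label{eq:SR}
S(1-S)=\E[F(1-F)]+\Var F\le(2+4a)\,\E[q_0^2(1-q_0)]\le6aNR .
\end{equation}
Next, let $\phi(\rho)\coloneqq e^{-a\rho}/(e^{-a\rho}+e^{-b})$, so that
$q_i\le\phi(\rho_i)\le1-q_0\le1-q_0^2$ for each $i\in[N]$. We have
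$g_jq_j=q_*g_je^{-ag_j}\le a^{-1}\phi(\rho_*)e^{-ag_j/2}$. Sum over the possible
values $i$ of $i^*$, and integrate out $\rho_j$ with Lemma~\ref{lem:sphere}(i):
\begin{equation}\label{eq:GS}
G\le\frac1a\sum_{i\ne j}\E\big[\phi(\rho_i)\,e^{-a|\rho_j-\rho_i|/2}\big]
\lesssim a^{-3/2}\,\E\phi(\rho_1)\le a^{-3/2}(1-S).
\end{equation}
If $R\le2G$, combining \eqref{eq:SR} with \eqref{eq:GS} and canceling $1-S$ proves
\eqref{eq:key}.

Now fix $t$, and let $s\le t$ be the last time at which $R\le2G$. There is such a
time, because \eqref{eq:barrier} applies at time $0$. By \eqref{eq:update} and
\eqref{eq:basic}, every step has $\Delta a\le\eta$, and a step with $R>2G$ has
$\Delta a\le\Delta b/4$. Hence
\begin{equation}\label{eq:last}
a_t-a_s\le\eta+\tfrac14(b_t-b_s).
\end{equation}
If $b_t\ge3a_t$, then $q_0\le e^{2a_t-b_t}\le e^{-a_t}$ at time $t$, and we are done.
Otherwise \eqref{eq:last} gives $a_t\le4(a_s+\eta)$. Since $b_t\ge b_s$, it also
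gives $b_t-a_t\rho\ge b_s-a_s\rho-2\eta$ for all $\rho\in[0,2]$. So on each prompt,
$q_0=(1+\sum_je^{b-a\rho_j})^{-1}$ is at most $e^{2\eta}$ times as large at time $t$
as at time $s$. By \eqref{eq:key},
\[
S_t\le e^{4\eta}S_s\lesssim(1+a_s)^{-1/2}\lesssim(1+a_t)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
At time $t$, let $m\coloneqq\sum_{j\ne i^*}q_j$. Then $m\le1$ and
$m\le\sum_{i\ne j}e^{-a_t|\rho_j-\rho_i|}$, so $\E m\lesssim(1+a_t)^{-1/2}$ by
Lemma~\ref{lem:sphere}(i). The bracket in \eqref{eq:loss} is at most
$(q_0+m)^2+m^2\le2q_0^2+3m$. Lemmas~\ref{lem:self} and~\ref{lem:growth} now give
\[
L(\bW^t)\lesssim\kappa\,(1+a_t)^{-1/2}\lesssim\kappa\,t^{-1/(2d+4)}.
\]
The last inequality of the theorem is $t^\alpha\ge\alpha\log t$ with
$\alpha=1/(2d+4)$.
\end{proof}

\section{Distribution Shift and Argmax Classification}\label{app:shift}
Theorem~\ref{thm:conv} does not depend on this appendix. Write $(a,b)=(a_T,b_T)$.

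\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $\varepsilon\in[0,2)$ be the least nonnegative number with
$b\ge(2-\varepsilon)a$. If $\varepsilon>0$, then $q_0\ge1/(N+1)$ whenever every
$\rho_j\ge2-\varepsilon$. By the symmetry $\rho\mapsto2-\rho$ and
\eqref{eq:density},
\[
\bbP(\rho_1\ge2-\varepsilon)\ge\bbP(\rho_1\le\varepsilon/2)
\ge\frac{2}{\pi d}\Big(\frac\varepsilon2\Big)^{d/2}
\ge\Big(\frac{\varepsilon}{2\pi}\Big)^{d/2}.
\]
Hence $(\frac{\varepsilon}{2\pi})^{Nd/2}\le(N+1)^2S_T\lesssim T^{-1/(2d+4)}$. Reading
$1/0$ as $\infty$, we conclude that
\[
\mu_T\coloneqq\min\Big\{\frac{1+a}{2},\frac1{4\varepsilon}\Big\}
\gtrsim T^{1/(Nd(d+2))}.
\]
Following \citet{athreya2026}, decompose the residual as
\[
\bell_{\bW^T}-\bu_{c_{i^*}}
=\sum_{j:\,c_j\ne c_{i^*}}q_j(\bu_{c_j}-\bu_{c_{i^*}})-q_0\bu_{c_{i^*}}.
\]
Its squared norm is always at most $2$. As $\kappa\ge\frac12$, it remains to bound
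the squared norm by $15N^2e^{-\mu_T\delta}$ on $B_\delta$, where necessarily
$\delta\le4$. If $\delta<4\varepsilon$, this is trivial because $\mu_T\delta<1$.
Otherwise $q_0\le e^{a\rho_*-b}\le e^{-a\delta/4}$, and each $q_j$ in the sum is at
most $e^{-a\delta/2}$. The squared norm is then at most
$2N^2e^{-a\delta/2}\le2e^2N^2e^{-\mu_T\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:argmax}]
Up to a shift common to all coordinates, $[\bell_{\bW^T}]_k$ is the total weight
of the examples labeled $k$. On $A_\delta$, the labels other than $c_{i^*}$ have
total weight at most $(N-1)e^{-a\delta/2}q_*$. So the prediction is $c_{i^*}$ when
$a\delta\ge2\log N$, and Lemma~\ref{lem:growth} gives the second claim. An error
on $A_\delta$ thus requires $a\delta<2\log N$. It also requires two different
labels, and hence $\delta\le4$. In that case
$8N^2e^{-\mu_T\delta}\ge N^2e^{-a\delta/2}>1$, which proves the first claim.
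\end{proof}

\section{Auxiliary Sphere-Geometry Results}\label{app:sphere}
Given the query, the angles that $\bx_1,\dots,\bx_N$ make with it are independent,
with density $k_d\sin^{d-2}\theta$ on $[0,\pi]$. The bounds
$2\theta/\pi\le\sin\theta\le1$ on $[0,\pi/2]$ give $1/\pi\le k_d\le d$. The
$\rho_j$ are therefore i.i.d.\ with density $p(\rho)=k_d(\rho(2-\rho))^{(d-3)/2}$ on
$(0,2)$. Since $\min\{\rho,2-\rho\}\le\rho(2-\rho)\le1$,
\begin{equation}\label{eq:density}
p(\rho)\le d\big(\rho^{-1/2}+(2-\rho)^{-1/2}\big)\ \text{ on }(0,2),\qquad
p(\rho)\ge\rho^{d/2-1}/\pi\ \text{ on }(0,1].
\end{equation}

\begin{lemma}[Three facts about the sphere]\label{lem:sphere}
\leavevmode
\begin{enumerate}
\item[(i)] For $a>0$ and $r\in\bbR$, we have $\E\,e^{-a|\rho_1-r|}\le6d/\sqrt a$.
\item[(ii)] For $0<r\le1$, we have
$\E\big[(\rho_2-\rho_1)_+\one\{\rho_2\le r\}\big]\ge4r^{d+1}/(3\pi^2d^3)$.
\item[(iii)] Every smooth function $F$ of $(\rho_1,\dots,\rho_N)$ with values in
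$[0,1]$ has $\Var F\le2\sum_j\E|\partial_jF|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:density}, an interval of length $h$ has probability at most
$4d\sqrt h$. So the expectation is
\[
\int_0^\infty e^{-s}\,\bbP\big(|\rho_1-r|\le s/a\big)\,\mathrm ds
\le4d\sqrt{2/a}\int_0^\infty e^{-s}\sqrt s\,\mathrm ds\le6d/\sqrt a .
\]

(ii) By \eqref{eq:density}, the expectation is at least
\[
\frac1{\pi^2}\int_0^r\!\!\int_0^y(y-x)(xy)^{d/2-1}\,\mathrm dx\,\mathrm dy
=\frac{4r^{d+1}}{\pi^2d(d+1)(d+2)}\ge\frac{4r^{d+1}}{3\pi^2d^3}.
\]

(iii) Fix the query, and draw independent Haar rotations
$\bU_1,\dots,\bU_N\in SO(d)$, independently of the inputs. A rotation acts on
orthogonal planes by angles in $[-\pi,\pi]$. Hence $\bU_j=\exp(\bA_j)$, where the
principal logarithm $\bA_j$ (defined almost surely) is skew-symmetric with
operator norm at most $\pi$. Let $\bm\rho(\theta)$ be the vector
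$(\rho_1,\dots,\rho_N)$ computed from the points $\exp(\theta\bA_j)\bx_j$.

Conditioning on the rotations shows that each $\bm\rho(\theta)$ has the law of
$\bm\rho(0)$. Conditioning on the inputs shows that $\bm\rho(1)$ is independent of
$\bm\rho(0)$. Each coordinate of $\bm\rho(\theta)$ moves at speed at most $\pi$.
Since $0\le F\le1$,
\begin{align*}
\Var F&=\tfrac12\,\E\big[\big(F(\bm\rho(1))-F(\bm\rho(0))\big)^2\big]
\le\tfrac12\,\E\big|F(\bm\rho(1))-F(\bm\rho(0))\big|\\
&\le\frac\pi2\int_0^1\sum_j\E\big|\partial_jF(\bm\rho(\theta))\big|\,\mathrm d\theta
=\frac\pi2\sum_j\E|\partial_jF|.\qedhere
\end{align*}
\end{proof}

\end{document}
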